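# When to Refresh the Cache: A Zero–One Law and Exact Rates for Lazy Training of Linear GCNs

Claude

*Autonomous unpublished manuscript*

## Abstract

IGLU trains a graph convolution network (GCN) by caching the gradient of the loss with respect to the node embeddings and reusing it over many mini-batch steps. This paper determines which ways of interleaving mini-batches and cache refreshes are sound. The setting is one trained linear layer followed by fixed propagation, with squared loss and realizable labels.

Take any stationary, data-independent schedule with equally spaced refreshes and a constant step length. Draw one of the nodes used in each interval between refreshes. If these draws are i.i.d. uniform, lazy training converges on every instance, over the same worst-case range of step lengths as gradient descent. Otherwise, every step length diverges with positive probability on some instance.

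For unbiased schedules with i.i.d. epochs on a fixed number of nodes, the best worst-case loss within $T$ epochs at a constant step length is either $\Theta(1/T)$ or $\Theta(T^{-2k/(2k+1)})$, for an explicit integer $k\ge1$. Every $k$ occurs. Sampling without replacement has $k=1$ as soon as the cache is refreshed in the middle of a pass.

## 1 Introduction

Back-propagation in a GCN reaches a large neighborhood of every node in a mini-batch. IGLU (Narayanan et al., 2022) avoids this cost by storing *incomplete gradients*, the derivatives of the loss with respect to the embeddings, and recomputing them only occasionally. Its analysis treats staleness as a bias proportional to the step length. This bounds the squared gradient norm by $O(T^{-2/3})$ for full-batch steps and by $O(T^{-1/2})$ for stochastic steps.

On that view, a fresher cache should only help. Yet the same paper reports that going from one refresh per epoch to two lowers validation micro-F1 on PPI-Large from 0.947 to 0.708. It leaves open the study of other staleness schedules, and of the dataset properties that govern their effect. This paper treats both questions for a linear layer with realizable squared loss, where the objective is a convex quadratic.

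**Our Contributions**:

1. *A zero–one law* (Theorem 1). For a stationary schedule, the set of step lengths that work on all instances is either the whole gradient descent range or empty. A simple test decides which.
2. *A classification of rates* (Theorem 2). For unbiased schedules with i.i.d. epochs, the possible worst-case exponents are exactly $2/3,\,4/5,\,6/7,\dots$ and $1$. Below exponent $1$, the stable step length is a power of one dataset parameter, the fraction of the feature signal that survives propagation.
3. *A barrier at exponent $2/3$* (Theorem 3). With one refresh per pass, the squared gradient norm is $O(1/T)$. With two or more, $T^{-2/3}$ is tight for a fixed number $N$ of nodes. This holds even if each pass uses an adaptively chosen order and step length, up to $1/N$.

## 2 Related Works

**Caching Based Approaches**: VR-GCN (Chen et al., 2018) and GNNAutoScale (Fey et al., 2021) store embeddings. IGLU and LMC (Shi et al., 2023) can also store backward quantities. These works give upper bounds on the error caused by staleness. Arjevani et al. (2020) give tight bounds for delayed gradients with conditionally unbiased noise.

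**Sampling Order**: For ordinary finite sums, random reshuffling has well-developed upper and lower bounds (Mishchenko et al., 2020; Cha et al., 2023). These include a $T^{-2/3}$ term caused by gradient noise at the optimum. Reshuffling can lose to independent sampling on particular instances (De Sa, 2020), but Liu (2026) shows worst-case dominance for smooth convex problems. Reversed and balanced orders can be faster still (Rajput et al., 2022; Lu et al., 2022). On realizable least squares, every sufficiently short SGD step is nonexpansive, so no order can diverge.

**Other Instabilities**: Shuffling can cause divergence with batch normalization (Wu et al., 2023) and with the extragradient method (Chae et al., 2024). These are the closest negative results, and they concern specific sampling schemes. The recursion studied here has the form of the Kaczmarz method with a mismatched adjoint, which Lorenz et al. (2018) analyze under independent sampling.

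**This Paper in Context of Related Work**: The new results are a necessary and sufficient condition over all stationary schedules, and the exact exponent of every unbiased epoch schedule. Several tools are borrowed.

- The one-step estimate for independent sampling is the usual Kaczmarz computation, as in Lorenz et al. (2018).
- Comparison with an independent sequence is familiar from multiplicative systems (Jakubowski and Kwapień, 1979).
- Perturbing a Lyapunov exponent inside an invariant cone goes back to Ruelle (1979).
- Definition 2 resembles the order conditions of splitting methods (Hairer et al., 2006).

## 3 Stability of Lazy Updates

**Problem Statement**: Fix $N\ge2$ nodes. An *instance* consists of feature matrices $X_j\in\mathbb R^{q\times d}$ with operator norm $\|X_j\|\le1$, a doubly stochastic propagation matrix $P$, and a target $\theta^*$. The dimensions $q,d$ are arbitrary. The embeddings, predictions and loss are
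$$x_j=X_j\theta,\qquad \hat y_i=\sum_jP_{ij}x_j,\qquad \mathcal L(\theta)=\frac1{2N}\sum_i\|\hat y_i(\theta)-\hat y_i(\theta^*)\|^2 .$$
Write $e=\theta-\theta^*$. The incomplete gradient at node $j$ is
$$\alpha_j=N\frac{\partial\mathcal L}{\partial x_j}=Z_je,\qquad Z_j=\sum_l(P^\top P)_{jl}X_l .$$
Put $J_j=X_j^\top Z_j$, $H=\frac1N\sum_jJ_j$ and $G=\frac1N\sum_jX_j^\top X_j$. Then $\mathcal L=\frac12\|e\|_H^2$, where $\|e\|_H^2=e^\top He$. The least eigenvalue $\mu$ of $H$ is assumed positive. Double stochasticity gives
$$\|Z_j\|\le1,\qquad \frac1N\sum_j\|Z_je\|^2\le\|e\|_H^2,\qquad H\preceq G\preceq I. \tag{1}$$
The *survival ratio* $\gamma=\min_{e\ne0}\|e\|_H/\|e\|_G\in[\sqrt\mu,1]$ compares a signal after propagation with the same signal before it.

**Lazy Updates**: A step on a mini-batch $\mathcal B$ subtracts $\frac\eta{|\mathcal B|}\sum_{j\in\mathcal B}X_j^\top\tilde\alpha_j$ from $\theta$, where $\tilde\alpha$ is the cache. This is IGLU's layer gradient (Lemma 1 of that paper) with the sum restricted to $\mathcal B$. It is how this paper reads IGLU's mini-batch step, since that method stores one incomplete gradient per node and layer.

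The cache is refreshed every $\tau$ steps, and these $\tau$ steps form a *window*. Let $p_t$ be the average of the uniform distributions on the mini-batches of window $t$. With $h=\eta\tau$, the errors at successive refreshes obey
$$e_{t+1}=\Big(I-h\sum_jp_{t,j}J_j\Big)e_t. \tag{2}$$

**A Four-Node Example**: The matrices $J_j$ need not be symmetric, even though their mean is. To see the effect, take two disjoint edges and let $P$ average over each. Give the endpoints of the first edge the features $(1,\pm1)$, and those of the second the features $(\mp1,\sigma)$, with $0<\sigma<1/2$. The upper signs form one mini-batch and the lower signs form the other. Dropping normalizations, the two mini-batches have matrices
$$J_\pm=\begin{pmatrix}1&\mp\sigma\\ \pm1&\sigma^2\end{pmatrix}.$$

With one refresh per pass, the error is multiplied by $I-2\eta\,\mathrm{diag}(1,\sigma^2)$. This is a contraction for all $0<\eta<1$.

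With two refreshes, it is multiplied by $(I-\eta J_-)(I-\eta J_+)=M^2$, where $M=\mathrm{diag}(1,-1)(I-\eta J_+)$. Since
$$\det(I+M)=\eta\sigma\big((2-\eta)\sigma-\eta\big),$$
$M$ has an eigenvalue below $-1$ whenever $\eta\ge2\sigma$. The extra refresh makes training diverge.

**Schedules**: A *schedule* is a random sequence $(p_t)_{t\in\mathbb Z}$ of probability vectors whose law does not depend on the instance and is invariant under a shift by some $f\ge1$. It is *ergodic* if it is ergodic for that shift. Training starts at $t=0$ from a fixed point.

An *epoch schedule* has i.i.d. blocks $(p_{nf},\dots,p_{nf+f-1})$ and is unbiased, meaning $\mathbb E\sum_{t=0}^{f-1}p_{t,j}=f/N$ for all $j$. It is *balanced* if this identity holds almost surely, as it does for sampling without replacement.

**Definition 1.** Given the schedule, draw *representatives* $j_t\sim p_t$ independently. The schedule is *white* if, unconditionally, the $j_t$ are i.i.d. uniform on $[N]$.

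The next definition measures how close an epoch schedule is to being white. Put $\xi_{t,a}=p_{t,a}-1/N$, so that
$$\sum_jp_{t,j}J_j=H+\sum_{a<N}\xi_{t,a}(J_a-J_N).$$
In noncommuting letters $\mathsf H,\mathsf C_1,\dots,\mathsf C_{N-1}$, set
$$\psi_1=1-\mathbb E[\mathsf M_{f-1}\cdots\mathsf M_0],\qquad \mathsf M_t=1-\mathsf H-\sum_{a<N}\xi_{t,a}\mathsf C_a .$$
By unbiasedness, $\psi_1$ is $f\mathsf H$ plus terms of degree above $1$.

**Definition 2.** Suppose $\psi_n$ is $f\mathsf H$ plus terms of degree above $n$. If its part of degree $n+1$ contains a monomial that begins and ends with $\mathsf C$-letters, stop: the *order* of the schedule is $k=n$. Otherwise write that part as $f(\mathsf HQ+Q'\mathsf H)$, with all monomials that begin with $\mathsf H$ placed in the first term, and continue with
$$\psi_{n+1}=(1-Q')\,\psi_n\,(1-Q).$$
This removes the part of degree $n+1$. If the procedure never stops, $k=\infty$.

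**Theoretical Analysis**: The proofs of the following results are in Appendix A.

**Theorem 1 (Zero–One Law).** *Consider recursion (2) under any schedule.*

1. *If the schedule is white and $0<h<2$, then on every instance*
$$\mathbb E\|e_t\|^2\le\big(1-h(2-h)\mu\big)^t\|e_0\|^2,\qquad \sum_{t\ge0}\mathbb E\mathcal L(\theta_t)\le\frac{\|e_0\|^2}{2h(2-h)} .$$
2. *If it is not white, then for every $h>0$ there are an instance and a starting point for which $\mathcal L(\theta_t)$ grows exponentially with positive probability. The probability is one if the schedule is ergodic.*

No schedule converges on all instances when $h\ge2$, as the scalar instance $X_j=1$ shows.

For an epoch schedule, define the best worst-case loss within $T$ epochs by
$$\mathcal R(T)=\inf_{h>0}\ \sup_{\text{instances},\ \|e_0\|\le1}\ \min_{0\le n<T}\mathbb E\mathcal L(\theta_{nf}).$$

**Theorem 2 (Exact Rates).** *Fix an epoch schedule of order $k$. All constants may depend on the schedule, including $N$ and $f$.*

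1. *The order is infinite exactly when the schedule is white, and then $\mathcal R(T)=\Theta(1/T)$.*
2. *If $k<\infty$, then $\mathcal R(T)=\Theta(T^{-2k/(2k+1)})$.*
3. *If $k<\infty$, there is $c>0$ with the following properties. Every instance converges geometrically in mean square when $0<h\le c\gamma^{1/k}$. For every $0<h\le c$, some instance with $\gamma\ge ch^k$ diverges almost surely from some starting point.*
4. *Every positive integer occurs as an order. A balanced schedule has order $1$ unless every $p_t$ is almost surely uniform.*

The lower bounds in these two theorems do not need a special graph. Let $A$ be any symmetric doubly stochastic matrix with positive diagonal whose graph is connected. The hard instances can use $P=A^K$ for every large enough depth $K$. In part 3, $K=O(\log(1/h))$ suffices for fixed $A$ as $h\to0$.

The last result uses IGLU's own measure, the squared gradient norm, and allows adaptive choices.

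**Theorem 3 (All Orders Without Replacement).** *Let $N=f\tau$ with $f\ge2$. In pass $n$, visit each node once, using single-node steps of length $\eta_n\in(0,1/N]$, and refresh every $\tau$ steps. The orders and the $\eta_n$ may depend on the instance and on the past.*

1. *For each constant $\eta_n=\eta$, there is one instance with $\gamma\ge\eta/1024$, and one starting point, on which every choice of orders diverges exponentially.*
2. *For each $T$, there is one instance and one starting point on which every choice of orders and step lengths has*
$$\min_{n\le T}\|\nabla\mathcal L(\theta_{nf})\|^2\ge\frac{\mathcal L(\theta_0)}{256\,(NT)^{2/3}}>0 .$$
3. *On every instance and for any orders, $\eta=T^{-1/3}/N$ gives $\min_{n<T}\|\nabla\mathcal L(\theta_{nf})\|^2=O(\mathcal L(\theta_0)T^{-2/3})$. If instead $f=1$, then $\eta=1/N$ gives the bound $2\mathcal L(\theta_0)/T$.*

These results do not contradict IGLU's theorem, which assumes bounded gradients and either full-batch steps or sampling that is unbiased given the cache. They mark the limit of its argument. That argument obtains the exponent $2/3$ from a bias proportional to the step length, and every pass without replacement has such a bias. At this generality the exponent cannot be improved, even for convex quadratics with zero residual.

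## 4 Evaluation of Standard Schedules

The table applies Theorems 1 and 2 with $N$ fixed.

| Schedule | Order | Worst-case stable range of $h$ | $\mathcal R(T)$ |
|---|---|---|---|
| One refresh per complete pass, any order | $\infty$ | $h<2$ | $\Theta(T^{-1})$ |
| Sampling with replacement, any $\tau$ | $\infty$ | $h<2$ | $\Theta(T^{-1})$ |
| A new random permutation started at every refresh | $\infty$ | $h<2$ | $\Theta(T^{-1})$ |
| Reshuffled, fixed or alternately reversed order, with a mid-pass refresh | $1$ | $h\lesssim\gamma$ | $\Theta(T^{-2/3})$ |
| $k+1$ single-node windows, uniform subject to summing to $0$ modulo $N$ | $k$ | $h\lesssim\gamma^{1/k}$ | $\Theta(T^{-2k/(2k+1)})$ |

The third row repairs the fourth without any extra refreshes: discard the rest of the permutation whenever the cache is recomputed.

## 5 Discussion and Future Work

A cache held for a complete pass lets the nonsymmetric parts of the $J_j$ cancel exactly. An earlier refresh lets them multiply. Their product acts on a direction of curvature $\sigma^2$ with strength proportional to $\sigma$, so it can overcome the curvature when $\sigma$ is small. White schedules are exactly those for which all such products have zero mean.

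The hard instances are ill-conditioned, and no claim is made that this mechanism caused the PPI-Large result. That experiment used a nonlinear network trained with Adam, and its authors point to overfitting. The upper bounds here cover one linear layer with realizable labels. Extensions to several trained layers, to momentum, and to windows of unequal length remain open.

## References

- Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.
- J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML, 2023.
- J. Chae, C. Yun, D. Kim. Stochastic extragradient with flip-flop shuffling & anchoring: Provable improvements. NeurIPS, 2024.
- J. Chen, J. Zhu, L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.
- C. De Sa. Random reshuffling is not always better. NeurIPS, 2020.
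- M. Fey, J. E. Lenssen, F. Weichert, J. Leskovec. GNNAutoScale: Scalable and expressive graph neural networks via historical embeddings. ICML, 2021.
- E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- J. Jakubowski, S. Kwapień. On multiplicative systems of functions. Bull. Acad. Polon. Sci., 1979.
- Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
- D. A. Lorenz, S. Rose, F. Schöpfer. The randomized Kaczmarz method with mismatched adjoint. arXiv:1803.02848, 2018.
- Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. NeurIPS, 2022.
- K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.
- S. D. Narayanan, A. Sinha, P. Jain, P. Kar, S. Sellamanickam. IGLU: Efficient GCN training via lazy updates. ICLR, 2022. arXiv:2109.13995.
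- S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: Is random optimal? ICLR, 2022.
- D. Ruelle. Analyticity properties of the characteristic exponents of random matrix products. Adv. Math., 1979.
- Z. Shi, X. Liang, J. Wang. LMC: Fast training of GNNs via subgraph sampling with provable convergence. ICLR, 2023.
- D. X. Wu, C. Yun, S. Sra. On the training instability of shuffling SGD with batch normalization. ICML, 2023.

## Appendix A: Theoretical Proofs

The argument has five steps.

1. Build instances whose growth rate is a correlation of the schedule.
2. Deduce the zero–one law.
3. Prove an upper bound in terms of the order.
4. Match that bound with the instances of Step 1.
5. Treat adaptive orders by a pathwise argument.

Throughout, $\Pi$ is the $N\times N$ matrix with all entries $1/N$. The symbol $\overline{\mathbb E}$ denotes expectation after shifting the schedule by an independent uniform offset in $\{0,\dots,f-1\}$. The shifted schedule is stationary.

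### A.1 Step 1: Instances That Detect Correlations

A *cycle* consists of an integer $m\ge1$, labels $a_0,\dots,a_m\in[N-1]$, numbers $\lambda_1,\dots,\lambda_m\in[1/16,1/4]$, and a sign $\varepsilon$. Put $s_i=\sqrt{\lambda_i}$, $\beta=1/16$, $\varepsilon_0=\varepsilon$, and $\varepsilon_i=1$ for $i\ge1$.

Index coordinates by $0,\dots,m$ modulo $m+1$, and let $E_{i,l}$ be the matrix units. For $0<\sigma\le1/64$, define
$$S=\mathrm{diag}(\sigma,s_1,\dots,s_m),\qquad B_j=-\beta\sum_{i=0}^m\varepsilon_i\Big(\mathbb 1[j=a_i]-\frac1N\Big)E_{i+1,i},\qquad X_j=S+B_j^\top .$$
Then $\|X_j\|\le1$ and $\sum_jB_j=0$. For $P=\Pi$, this gives $Z_j=S$, $H=S^2$ and $J_j=S^2+B_jS$.

Write $e=(u,v)\in\mathbb R\times\mathbb R^m$, and let $\mathbf 1_i$ be the unit vectors of $\mathbb R^m$. Recursion (2) becomes
$$u_{t+1}=(1-h\sigma^2)u_t+h\langle c_t,v_t\rangle,\qquad v_{t+1}=D_tv_t+h\sigma b_tu_t, \tag{3}$$
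where
$$b_t=\varepsilon\beta\xi_{t,a_0}\mathbf 1_1,\qquad c_t=\beta s_m\xi_{t,a_m}\mathbf 1_m,\qquad D_t=I-h\,\mathrm{diag}(\lambda)+h\beta\sum_{i=1}^{m-1}s_i\xi_{t,a_i}E_{i+1,i}.$$
For $0<h\le1$, we have $\|b_t\|\le1/16$, $\|c_t\|\le1/32$ and $\|D_t\|\le1-h/32$. So the linear recursion
$$r_{t+1}=D_tr_t+hb_t \tag{4}$$
has the solution $r_t^*=h\sum_{s<t}D_{t-1}\cdots D_{s+1}b_s$ on $\mathbb Z$, with $\|r^*_t\|\le2$.

Define $\Lambda(h)=\overline{\mathbb E}\langle c_0,r_0^*\rangle$. It does not depend on $\sigma$, and $|\Lambda|\le1/16$. Expanding according to the time $t_i$ at which a term leaves coordinate $i$ gives
$$\Lambda=\varepsilon\beta^{m+1}h^ms_1\cdots s_m\sum_{t_0<\dots<t_m=0}\ \prod_{i=1}^m(1-h\lambda_i)^{t_i-t_{i-1}-1}\ \overline{\mathbb E}\prod_{i=0}^m\xi_{t_i,a_i}. \tag{5}$$

**Lemma 1.** *Let $0<h\le1$ and $0<\sigma\le\Lambda(h)/6$. Suppose every row of $P^\top P-\Pi$ has $\ell_1$ norm at most $\sigma^2/4$. Then $\gamma\ge\sigma$. From $e_0=(1,0)$, the loss grows exponentially with positive probability, and almost surely if the schedule is ergodic. Moreover, $\mathbb E\mathcal L(\theta_{nf})\ge\sigma^2/4$ for all $n\ge0$.*

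*Proof.* Since $P^\top P-\Pi=P^\top(I-\Pi)P\succeq0$, we have $H\succeq S^2$. Hence $\gamma\ge\sigma$ and $\mathcal L\ge\sigma^2u^2/2$. Also $\|Z_j-S\|\le\sigma^2/4$, so each window matrix is within $h\sigma^2/4$ of the one in (3).

Let $r_t^\circ$ solve (4) from $r_0^\circ=0$, so that $\|r_t^\circ\|\le2$. Put $z_t=v_t/(\sigma u_t)$. We show by induction that
$$u_t>0,\qquad \|z_t-r_t^\circ\|\le32\sigma .$$
These bounds imply $\|z_t\|\le5/2$ and $\|e_t\|\le2u_t$. With $g_t=u_{t+1}/u_t$, it follows that
$$g_t=1-h\sigma^2+h\sigma\langle c_t,z_t\rangle+\epsilon_1,\qquad g_tz_{t+1}=D_tz_t+hb_t+\epsilon_2,$$
where $|\epsilon_1|\le h\sigma^2/2$ and $\|\epsilon_2\|\le h\sigma/2$. Thus $|g_t-1|\le h\sigma/8$ and $\|z_{t+1}\|\le3$. Therefore
$$\|z_{t+1}-r^\circ_{t+1}\|\le(1-h/32)\,32\sigma+\tfrac12h\sigma+\tfrac38h\sigma\le32\sigma,$$
which closes the induction.

The inequality $\log g\ge(g-1)-(g-1)^2$, valid for $|g-1|\le1/2$, now gives $\log g_t\ge h\sigma(\langle c_t,r_t^\circ\rangle-3\sigma)$. Since $\|r_t^\circ-r_t^*\|\le2(1-h/32)^t$,
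$$\log u_t\ge h\sigma\sum_{s=0}^{t-1}\big(\langle c_s,r_s^*\rangle-3\sigma\big)-2\sigma. \tag{6}$$

By Birkhoff's ergodic theorem for the shift by $f$, the time averages of $\langle c_s,r_s^*\rangle$ converge almost surely to a limit with mean $\Lambda$. This limit is at least $\Lambda\ge6\sigma$ with positive probability, and almost surely in the ergodic case. This proves exponential growth.

Finally, (6) gives $\mathbb E\log u_{nf}\ge-2\sigma$. Jensen's inequality yields $\mathbb Eu_{nf}^2\ge\exp(-4\sigma)\ge1/2$. ∎

The condition on $P$ holds for $P=\Pi$. For $A$ as in Section 3, $A^{2K}$ converges to $\Pi$ geometrically, so it also holds for $P=A^K$ once $K\ge C_A\log(1/\sigma)$.

### A.2 Step 2: Proof of Theorem 1

**Part 1.** Let $\tilde e_0=e_0$ and $\tilde e_{t+1}=(I-hJ_{j_t})\tilde e_t$, using the representatives. They are independent given the schedule, so
$$e_t=\mathbb E[\tilde e_t\mid(p_s)_s].$$
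By Jensen's inequality, it suffices to prove both bounds for $\tilde e_t$. Its indices are i.i.d. uniform, and (1) gives
$$\frac1N\sum_j\|(I-hJ_j)e\|^2\le\|e\|^2-h(2-h)\|e\|_H^2 .$$
Iterating gives the first bound, and summing gives the second.

**Part 2.** We first show that some correlation in (5) is nonzero, for some $m\ge1$ and some labels. Suppose they all vanish.

The case $m=1$ gives $\overline{\mathbb E}(\frac1n\sum_{t=1}^n\xi_{t,a})^2\le1/n$ for all $n$, so $\overline{\mathbb E}\xi_{0,a}=0$. Since $\xi_{t,N}=-\sum_{a<N}\xi_{t,a}$, every nonempty product of $\xi$'s at distinct times has mean zero. Thus $\overline{\mathbb E}\prod_{t=1}^np_{t,a_t}=N^{-n}$ for all labels in $[N]$.

The uniform product measure $\nu$ is therefore the average of the $f$ shifted laws of the representative sequence. Each of these laws is invariant under the shift by $f$ and absolutely continuous with respect to $\nu$. Since $\nu$ is ergodic for that shift, each law equals $\nu$. The schedule is then white, a contradiction.

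Fix labels with a nonzero correlation, and let $h\le1$. The sum in (5) is a nonzero power series, with bounded coefficients, in the variables $1-h\lambda_i\in(0,1)$. It cannot vanish on an open box. Choose $\lambda$ so that $\Lambda\ne0$, and $\varepsilon$ so that $\Lambda>0$. Lemma 1 gives the claim.

For $h>1$, take the instance for step length $1$ and multiply its features by $h^{-1/2}$. ∎

### A.3 Step 3: An Upper Bound from the Order

Fix an epoch schedule. Let $\Phi$ be the random matrix with $e_f=\Phi e_0$. Evaluate polynomials at $\mathsf H=hH$ and $\mathsf C_a=h(J_a-J_N)$, so that $\psi_1=I-\mathbb E\Phi$. For each finite $n\le k$, Definition 2 gives polynomials $U,V$ with constant term $1$ such that $\psi_n=U\psi_1V$.

**Lemma 2.** *There are $h_0,C>0$, depending only on the schedule and $n$, such that the following holds for every instance and $h\le h_0$. With $\hat e=Ue$,*
$$\mathbb E\|U\Phi e\|^2\le\|\hat e\|^2-h\|\hat e\|_H^2+Ch^{n+1}\|\hat e\|_G\|\hat e\|_H. \tag{7}$$
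*Moreover, $\|\hat e\|$ and $\|\hat e\|_H$ are within a factor $2$ of $\|e\|$ and $\|e\|_H$, respectively.*

*Proof.* By (1), each $Y\in\{H,J_a-J_N\}$ satisfies
$$\|Ye\|\le2\sqrt N\|e\|_H,\qquad \|Y^\top e\|\le2\sqrt N\|e\|_G. \tag{8}$$
Call a matrix $R$ *small* if $\|Re\|\le Ch\|e\|_H$ for all $e$, with a constant of the stated kind. Small matrices are closed under sums and under left multiplication by bounded matrices.

By (8), the matrices $U-I$, $V-I$ and every realization of $I-\Phi$ are small. This proves the norm comparisons for small $h_0$. The identity $(I+R)^{-1}-I=-(I+R)^{-1}R$ shows that $U^{-1}-I$ and $V^{-1}-I$ are small too. Hence so are
$$W=U(I-\Phi)U^{-1},\qquad R=V^{-1}U^{-1}-I.$$

We have $U\Phi e=(I-W)\hat e$ and $\mathbb EW=\psi_n(I+R)$. Every monomial of $\psi_n-f\mathsf H$ has degree at least $n+1\ge2$. Applying (8) to its first and last letters gives
$$\langle\hat e,\mathbb EW\hat e\rangle\ge fh\|\hat e\|_H^2-Ch^2\|\hat e\|_H^2-Ch^{n+1}\|\hat e\|_G\|\hat e\|_H .$$
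Here the middle term bounds $fh|\langle H\hat e,R\hat e\rangle|$. Finally, $\|W\hat e\|^2\le Ch^2\|\hat e\|_H^2$. Expanding $\|(I-W)\hat e\|^2$ proves (7) for small $h_0$. ∎

Epochs are independent, so (7) can be iterated. It has two consequences.

**Stability.** Since $\|\hat e\|_G\le\|\hat e\|_H/\gamma$, the iteration converges geometrically in mean square whenever
$$h\le h_0\quad\text{and}\quad 2Ch^n\le\gamma. \tag{9}$$
In that case it also converges almost surely.

**Rate.** Since $\|\hat e\|_G\le\|\hat e\|$, the right side of (7) is at most
$$(1+C^2h^{2n+1})\|\hat e\|^2-\tfrac h2\|\hat e\|_H^2 .$$
Take $h=h_0T^{-1/(2n+1)}$ and $\|e_0\|\le1$. The second moments stay bounded for $T$ epochs, and summing gives $h\sum_{l<T}\mathbb E\mathcal L(\theta_{lf})=O(1)$. Thus
$$\mathcal R(T)=O(T^{-2n/(2n+1)}). \tag{10}$$

### A.4 Step 4: Matching Instances and Proof of Theorem 2

**Lemma 3.** *For an epoch schedule and any cycle, $\Lambda$ is a rational function of $h\in(0,1]$. If $k<\infty$, some cycle has $\Lambda(h)=ch^k+O(h^{k+1})$ with $c>0$.*

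*Proof.* Run (4) for one epoch from a fixed $r_0$. Then
$$\mathbb Er_f=\bar Dr_0+\bar b,\qquad h\,\mathbb E\sum_{t=0}^{f-1}\langle c_t,r_t\rangle=\bar a+\langle\bar c,r_0\rangle,$$
with coefficients polynomial in $h$. The matrix $\bar D$ is triangular with diagonal entries $(1-h\lambda_i)^f$. The vector $r_0^*$ is independent of this epoch and has the same law as $r_f^*$. Hence
$$fh\Lambda=\bar a+\langle\bar c,(I-\bar D)^{-1}\bar b\rangle, \tag{11}$$
which proves rationality.

Now take $P=\Pi$ and treat $\sigma$ as an indeterminate. Write $[\sigma]$ for the coefficient of $\sigma^1$, and put $\Delta=\prod_{i=1}^m(fh\lambda_i)$. We compute $[\sigma]\det\psi_k$ in two ways.

*First computation.* In the coordinates $(u,v/\sigma)$, recursion (3) gives
$$\mathbb E\Phi=\begin{pmatrix}1+\sigma\bar a+O(\sigma^2)&\sigma\bar c^\top+O(\sigma^2)\\ \bar b+O(\sigma)&\bar D+O(\sigma)\end{pmatrix}.$$
By the Schur complement formula and (11),
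$$\det(I-\mathbb E\Phi)=-\sigma fh\Lambda\det(I-\bar D)+O(\sigma^2).$$
At $\sigma=0$, both $\det U$ and $\det V$ are $1+O(h)$. Therefore
$$[\sigma]\det\psi_k=-fh\Lambda\,\Delta\,(1+O(h)).$$

*Second computation.* Use the original coordinates. Let $h^{k+1}\Sigma$ be the value of the degree-$(k+1)$ part of $\psi_k$, and put $\omega=[\sigma]\Sigma_{00}$.

Column $0$ of every letter is divisible by $\sigma$, and column $0$ of $H$ is divisible by $\sigma^2$. So $[\sigma]\det\psi_k$ is the determinant obtained by taking $[\sigma]$ in column $0$ and setting $\sigma=0$ in the other columns. Column $0$ is then $O(h^{k+1})$, with top entry $\omega h^{k+1}+O(h^{k+2})$. Column $i\ge1$ is $fh\lambda_i$ times the $i$-th unit vector, plus $O(h^2)$. Thus
$$[\sigma]\det\psi_k=(\omega+O(h))\,h^{k+1}\Delta .$$

Comparing the two computations gives $\Lambda=-\omega h^k/f+O(h^{k+1})$. It remains to make $\omega$ negative.

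We have $J_a-J_N=-\beta\sum_{i:a_i=a}\varepsilon_iE_{i+1,i}S$. The $(0,0)$ entry of a monomial is therefore the weight of a closed walk on the cycle, in which $\mathsf C$-letters advance and $\mathsf H$ stays in place. Leaving $0$ contributes a factor $\sigma$, and staying at $0$ contributes $\sigma^2$. Only walks that go around once and never stay at $0$ contribute to $\omega$. Hence
$$\omega=\varepsilon(-\beta)^{m+1}s_1\cdots s_m\sum_{n_1+\dots+n_m=k-m}\kappa_{n_1,\dots,n_m}\,\lambda_1^{n_1}\cdots\lambda_m^{n_m},$$
where $\kappa_{n_1,\dots,n_m}$ is the coefficient of $\mathsf C_{a_m}\mathsf H^{n_m}\cdots\mathsf C_{a_1}\mathsf H^{n_1}\mathsf C_{a_0}$ in $\psi_k$.

By Definition 2, one such coefficient is nonzero for some $m\ge1$ and some labels. Choose $\lambda$ where the resulting polynomial is nonzero, and then choose $\varepsilon$ so that $\omega<0$. ∎

**Proof of Theorem 2, part 3.** Convergence follows from (9) with $n=k$. For divergence, use the cycle of Lemma 3 in Lemma 1, with $\sigma=c'h^k$ for a small constant $c'$.

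**Proof of part 2.** The upper bound is (10). For the lower bound, choose $h_1\le1/2$ so that the construction just given works for all $h\le h_1$. Put $h_T=h_1T^{-1/(2k+1)}$. There are four cases.

- If $h<h_T$, use the scalar instance $X_j=\sqrt\mu$ with $\mu=T^{-2k/(2k+1)}$ and $e_0=1$. Then $h\mu\le1/(2T)$, so $e_{nf}\ge2^{-f}$ for $n\le T$. The loss is $\Omega(\mu)$.
- If $h_T\le h\le h_1$, Lemma 1 gives expected loss at least $(c'h_T^k)^2/4$ at every epoch.
- If $h_1<h<2$, multiply the features of the instance for $h_1$ by $\sqrt{h_1/h}$. The trajectory is unchanged and the expected loss remains $\Omega(1)$.
- If $h\ge2$, the instance $X_j=1$ with $e_0=1$ keeps the loss at least $1/2$.

**Proof of part 1.** For a white schedule, $\psi_1=1-(1-\mathsf H)^f$. No $\mathsf C$-letter ever appears, so $k=\infty$. Theorem 1 gives $\mathcal R(T)=O(1/T)$. The scalar instances with $\mu=1/(4T)$ for $h<2$, and $\mu=1$ for $h\ge2$, give the matching lower bound.

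Suppose the schedule is not white. By Step 2, some cycle has $\Lambda(1)\ne0$. By rationality, there is an integer $l\ge1$ such that, after choosing the sign, $\Lambda(h)\ge h^l$ for all small $h$. Lemma 1 gives almost surely divergent instances with $\gamma\ge h^l/6$. If $k$ were infinite, (9) with $n=l+1$ would make these instances converge for small $h$. So $k<\infty$.

**Proof of part 4.** For a balanced schedule, $\sum_{t=0}^{f-1}\xi_{t,a}=0$. The coefficient of $\mathsf C_a^2$ in $\psi_1$ is therefore
$$-\mathbb E\sum_{0\le s<t<f}\xi_{s,a}\xi_{t,a}=\frac12\,\mathbb E\sum_{t=0}^{f-1}\xi_{t,a}^2 .$$
It is positive for some $a<N$ unless all windows are almost surely uniform.

For general $k$, take $f=k+1$ single-node windows, uniform subject to their indices summing to $0$ modulo $N$. Any $k$ of the indices are independent and uniform, but all $k+1$ are dependent. So $\psi_1$ is $1-(1-\mathsf H)^f$ plus a nonzero form of degree $k+1$ in the $\mathsf C$-letters alone. The first $k-1$ eliminations multiply by polynomials in $\mathsf H$ with constant term $1$, and leave that form unchanged. The order is thus $k$. ∎

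### A.5 Step 5: Proof of Theorem 3

Let $0<\sigma\le1/16$ and $P=\Pi$. Let $q_j$ be the $j$-th column of $I-\Pi$. On $\mathbb R\times\mathbb R^N$, set
$$S=\mathrm{diag}\big(\sigma,\tfrac14I_N\big),\qquad B_j=\frac12\begin{pmatrix}0&-q_j^\top\\ q_j&0\end{pmatrix},\qquad X_j=S+B_j^\top .$$
As before, $\|X_j\|\le1$, $H=S^2$, $J_j=S^2+B_jS$ and $\gamma\ge\sigma$.

Consider one pass with step length $\eta$. Its windows $W_0,\dots,W_{f-1}$ partition $[N]$. Write $e=(u,v)$ and put
$$w=\frac{2\sqrt N}\sigma v,\quad \zeta_t=\frac1{\sqrt N}\sum_{j\in W_t}q_j,\quad \delta=\eta N\le1,\quad a=\frac\delta{16},\quad \rho=1-\frac af,\quad \kappa=\frac{\eta\sigma}{16}.$$
Recursion (2) becomes
$$u_{t+1}=\Big(1-\frac{\delta\sigma^2}f\Big)u_t+\kappa\langle\zeta_t,w_t\rangle,\qquad w_{t+1}=\rho w_t-\delta\zeta_tu_t .$$
For every partition, and all real numbers $y_t$ and $y$,
$$\langle\zeta_s,\zeta_t\rangle=-\frac1{f^2}\quad(s\ne t),\qquad \Big\|\sum_ty_t\zeta_t\Big\|\le\max_t|y_t-y|. \tag{12}$$
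The second bound holds because the sum is $N^{-1/2}(I-\Pi)$ applied to the vector that equals $y_t-y$ on $W_t$.

**Lemma 4.** *If $u_0>0$ and $\|w_0\|\le4u_0$, then*
$$\|w_f\|\le4u_f,\qquad u_f\ge\Big(1+\delta\sigma\Big(\frac\eta{256}-2\sigma\Big)\Big)u_0 .$$

*Proof.* Scale so that $u_0=1$. Substituting $w_t=\rho^tw_0-\delta\sum_{s<t}\rho^{t-1-s}u_s\zeta_s$ and using (12) gives
$$u_{t+1}-u_t=-\frac{\delta\sigma^2}fu_t+\kappa\rho^t\langle\zeta_t,w_0\rangle+\frac{\kappa\delta}{f^2}\sum_{s<t}\rho^{t-1-s}u_s. \tag{13}$$
Note that $\kappa\le\delta/512$. By induction, using $|u_s|\le2$ for earlier $s$ together with (12),
$$|u_t-1|\le2\delta\sigma^2+4\kappa+\kappa\delta\le\tfrac38a\qquad(t\le f).$$
For $0\le i\le f$ we have $\rho^i\in[1-a,1]$, so $\rho^iu_s\in[1-2a,1+a]$. Also $\rho^f\le1-\frac34a$. Applying (12) with $y=1-a/2$ gives
$$\|w_f\|\le4\big(1-\tfrac34a\big)+\tfrac32a=4\big(1-\tfrac38a\big)\le4u_f .$$

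Now sum (13) over the pass. By (12), the middle terms total at least $-2a\kappa$. There are at least $f^2/4$ pairs $s<t$. Hence
$$u_f-1\ge-2\delta\sigma^2-2a\kappa+\frac{\kappa\delta}4(1-2a)\ge-2\delta\sigma^2+\frac{\kappa\delta}{16},$$
which is the claim. ∎

The cone $\|w\|\le4u$ depends on neither the order nor the step length. Starting from $(u,v)=(1,0)$, Lemma 4 therefore applies in every pass.

**Part 1.** Take $\sigma=\eta/1024$. Every pass multiplies $u$ by at least $1+\delta\sigma\eta/512$.

**Part 2.** Minimizing over $\eta$ shows that every pass multiplies $u$ by at least $1-256N\sigma^3$. Take $\sigma=(NT)^{-1/3}/16$. Then $u\ge15/16$ at the end of each of the first $T$ passes. Since $\mathcal L(\theta_0)=\sigma^2/2$,
$$\|\nabla\mathcal L\|^2\ge\sigma^4u^2\ge\sigma^2\mathcal L(\theta_0)=\frac{\mathcal L(\theta_0)}{256\,(NT)^{2/3}} .$$

**Part 3.** This is the standard argument for biased gradients. On any instance, telescoping the product of window matrices and using (1) gives, within a pass,
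$$\|e_t-e_0\|\le\exp(\delta)\,\eta\sum_j\|J_je_0\|\le3\delta\|e_0\|_H .$$
Every node is visited once, so $e_f=e_0-\delta(He_0+b)$ with $\|b\|\le3\delta\|e_0\|_H$. Since $\mathcal L$ is $1$-smooth and $\delta\le1$,
$$\mathcal L(\theta_f)\le\mathcal L(\theta_0)-\frac\delta2\|\nabla\mathcal L(\theta_0)\|^2+\frac\delta2\|b\|^2\le(1+9\delta^3)\mathcal L(\theta_0)-\frac\delta2\|\nabla\mathcal L(\theta_0)\|^2 .$$
With $\delta=T^{-1/3}$, the loss stays $O(\mathcal L(\theta_0))$ for $T$ passes, and summing gives the first bound. If $f=1$, then $b=0$, and $\delta=1$ gives the second. ∎
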